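# The Degree of the Loss Determines the Sample Complexity of Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Learning from Label Proportions (LLP) with random bags of size $k$. Applebaum et al. (2025) showed that on the order of $k\log(|\mathcal H|/\delta)/\beta^2$ examples give regret $\beta$ when the loss is affine in the label. They left open whether the affine form is needed. We remove it and determine the sample complexity for every loss on a finite set of integer or integer-vector labels. If the loss has degree $d$ as a polynomial in the label, the answer is $\Theta(k^d\log(|\mathcal H|/\delta)/\beta^2)$. The upper bound allows unbounded losses, has a fast-rate version, and sharpens the earlier bound even for binary labels. When only the total of labels in $\{0,\dots,c-1\}$ is reported, we also determine the joint dependence on $k$ and $c$: in the worst case over bounded losses, aggregation costs a factor $[\Theta(k\min\{k,c\})]^{c-1}$.

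## 1 Introduction

In LLP, training examples are grouped into *bags*. The learner sees every feature vector, but only the average label of each bag, and must still predict well on single examples. Conversion reporting in online advertising is a standard application. A click may lead to zero, one or several purchases, and the report gives only their total over a group of clicks.

Existing sample complexity bounds concern losses that are affine in the quantity being averaged. These include all losses on binary labels, and the square and Poisson losses on counts. Their risk depends on the label only through its conditional mean. They therefore do not cover predicting whether a click converts at all, the median number of purchases, or the distribution of that number. This paper determines the cost of aggregation for such tasks.

**Related work.** We consider disjoint bags of i.i.d. examples. For binary labels and bounded losses, Busa-Fekete et al. (2023) obtained sample complexity $\widetilde O(k^2/\beta^2)$. Li et al. (2024) and Busa-Fekete et al. (2025) proved fast rates, the latter reaching $\widetilde O(k/\beta)$ for the realizable square loss.

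Our starting point is the main theorem of Applebaum et al. (2025, Theorem 3.2). It gives $O(k\log(|\mathcal H|/\delta)/\beta^2)$ for binary labels under second moment conditions. They extend it to $c$ classes when the *full histogram* of each bag is reported. When only the *total* is reported, they require an affine loss and pay a factor $c^2$. They leave open the necessity of this requirement, the tightness of the dependence on $c$, and fast rates for histograms.

Chen et al. (2026) recover the rate $\sqrt{k/n}$ in a more general model of hidden correspondences, and prove a matching binary lower bound. Their guarantees again concern affine losses, or multi-class labels whose multiset is observed. We know of no earlier bound, upper or lower, that identifies the dependence on $k$ for a non-affine loss. Appendix A discusses further work and the origin of our tools.

**Contributions.** Write $L=\log(|\mathcal H|/\delta)$, and let $d$ be the degree of the loss in the label.

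1. We prove that $O(k^dL/\beta^2)$ examples suffice under second moment conditions (Theorem 3.2). The case $d=1$ contains the main theorem of Applebaum et al. It also improves their leading factor $k$ to $1+kp(1-p)$, where $p$ is the rate of positive labels.
2. Under a Bernstein condition the bound becomes $O(k^dL/\beta)$ (Theorem 3.4). This gives fast rates for both histograms and totals.
3. We prove a matching lower bound $\Omega(k^dL/\beta^2)$ for *each* loss of degree $d$ (Theorem 3.6). Thus linear dependence on $k$ is possible exactly for affine losses. The fast rate is also tight for the Brier score and the log loss.
4. For totals of $c$-valued labels and bounded losses, we prove upper and lower bounds of the form $[\Theta(k\min\{k,c\})]^{c-1}L/\beta^2$, with absolute constants (Theorem 3.7).

For instance, with labels in $\{0,1,2\}$, aggregation costs a factor of order $k$ under the Poisson loss and of order $k^2$ under cross-entropy.

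## 2 Preliminaries and Notation

Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R^q$ is bounded. We are given a loss $\ell:\mathcal Z\times\mathcal Y\to\mathbb R$ and a finite class $\mathcal H$ of maps $h:\mathcal X\to\mathcal Z$. Let $\mathcal L(h)=\mathbb E\,\ell(h(x),y)$, let $h^\star$ minimize $\mathcal L$ over $\mathcal H$, and put $\mathrm{Reg}(h)=\mathcal L(h)-\mathcal L(h^\star)$. The problem is *realizable* if $h^\star$ minimizes $\mathcal L$ over all measurable maps.

Norms of vectors and tensors are Euclidean, and $\mathrm{Var}(V)=\mathbb E\|V-\mathbb EV\|^2$. Unless stated otherwise, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Their values may change between occurrences. Throughout, $0<\delta\le1/8$ and $L=\log(|\mathcal H|/\delta)$.

### 2.1 The Learning from Label Proportions problem

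A sample of $n=mk$ i.i.d. examples is divided into $m$ bags of size $k$. From each bag the learner observes $x_1,\dots,x_k$ and $\alpha=\frac1k\sum_iy_i$. A *$(\beta,\delta)$-learner* returns $\widehat h$ with $\mathrm{Reg}(\widehat h)\le\beta$ with probability at least $1-\delta$. As in Applebaum et al., we require $\widehat h\in\mathcal H$ unless we say that improper learners are allowed.

Their three settings correspond to three label sets:

- binary labels, $\mathcal Y=\{0,1\}$;
- full histograms, $\mathcal Y=\{e_1,\dots,e_c\}\subset\mathbb R^c$;
- totals, $\mathcal Y=\{0,\dots,c-1\}$.

The *degree* of $\ell$ is the least $d$ for which
$$
\ell(a,y)=\ell_0(y)+\sum_{j=0}^d\langle f_j(a),y^{\otimes j}\rangle\qquad(a\in\mathcal Z,\ y\in\mathcal Y),\tag{1}
$$
with $\ell_0$ bounded and $f_j(a)\in(\mathbb R^q)^{\otimes j}$. For scalar labels the summands are simply $f_j(a)y^j$. The term $\ell_0$ does not affect regret. Our $f_0,f_1$ are the $f_1,f_2$ of Applebaum et al. Degree zero means that labels are irrelevant, so we assume $d\ge1$.

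By interpolation, every loss on a finite label set has degree at most $|\mathcal Y|-1$. Rescaling $\mathcal Y$ changes neither the degree nor the information in a bag.

**Example 2.1.** For binary labels and histograms, every loss has degree at most 1. For totals with $c\ge3$:

- The square and Poisson losses have degree 1.
- The Gaussian negative log-likelihood with predicted mean and variance has degree 2.
- The zero-one loss, absolute loss, Brier score and log loss have degree $c-1$.

To see the last item, note that each of these losses has a difference $\ell(a,\cdot)-\ell(a',\cdot)$ equal to a constant plus a nonzero multiple of $\mathbf 1_{y=0}$ or of $\mathbf 1_{y=0}-\mathbf 1_{y=1}$. Both functions have a nonzero finite difference of order $c-1$.

For multi-label data, $\mathcal Y=\{0,1\}^q$, the Hamming loss has degree 1 and the exact-match loss has degree $q$.

## 3 Bag-level Estimators for Losses of Any Degree

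For the upper bounds, rescale so that $\|y\|\le1$. Set
$$
p=\mathbb Ey,\qquad v=\mathrm{Var}(y)\le1,\qquad \mu_j=\mathbb E\,y^{\otimes j},\qquad K=1+kv\le2k .
$$
The learner knows none of these quantities.

From the viewpoint of one example, the bag total is its own label plus noise, namely the sum of $k-1$ other labels. On polynomials, averaging over this noise can be undone exactly. We estimate the inverse operation without bias from the totals of other bags.

A *block* $Z$ consists of $d+3$ bags:

- a main bag $(x_1,\dots,x_k;\alpha)$;
- a control bag with features $x_1',\dots,x_k'$;
- $d+1$ auxiliary bags with average labels $\alpha_0,\dots,\alpha_d$.

Let $U=k(\alpha-\alpha_0)$ and $U_r=k(\alpha_r-\alpha_0)$. For a polynomial $G$, write $\nabla_wG(u)=G(u+w)-G(u)$. For an integer $t$, define the random operator
$$
\Psi_t=\sum_{r=0}^d\binom{t/k}{r}\nabla_{U_1}\cdots\nabla_{U_r},
$$
whose term $r=0$ is the identity. With $G_j(u)=u^{\otimes j}$, put
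$$
A_j=(\Psi_{1-k}G_j)(\alpha_0+U),\qquad M_j=(\Psi_1G_j)(\alpha_0).
$$
We will see that $A_j$ is an unbiased surrogate for $y_i^{\otimes j}$, for each example $i$ of the main bag, and that $M_j$ is unbiased for $\mu_j$.

Let $\phi=(\phi_0,\dots,\phi_d)$ with $\phi_j:\mathcal X\to(\mathbb R^q)^{\otimes j}$. Denote by $\bar\phi_j$ and $\bar\phi_j'$ the averages of $\phi_j$ over the main and control bags. Given estimates $\widetilde\mu_j$ of the moments, the bag-level estimator is
$$
\ell_b(\phi;Z,\widetilde\mu)=\sum_{j=0}^d\Big(\langle\bar\phi_j-\bar\phi_j',A_j\rangle+\langle\bar\phi_j',\widetilde\mu_j\rangle\Big).\tag{2}
$$

**Lemma 3.1.** *Let each $\phi_j(x)$ be square integrable. Let $\widetilde\mu_0=1$, and let $\widetilde\mu_1,\dots,\widetilde\mu_d$ be fixed tensors of norm at most 1. Then*
$$
\mathbb E\,\ell_b(\phi;Z,\widetilde\mu)=\sum_{j=0}^d\mathbb E\langle\phi_j(x),y^{\otimes j}\rangle+\sum_{j=1}^d\langle\mathbb E\phi_j(x),\widetilde\mu_j-\mu_j\rangle,
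$$
$$
\mathrm{Var}\big(\ell_b(\phi;Z,\widetilde\mu)\big)\le\frac{C_d}{k}\sum_{j=0}^dK^j\,\mathrm{Var}(\phi_j(x)).
$$
*Moreover, $\mathbb EM_j=\mu_j$ and $\mathrm{Var}(M_j)\le C_d\,vK^{j-1}/k$ for $1\le j\le d$.*

All proofs are in Appendices B and C. Three comments help to place the lemma.

First, $A_1=k(\alpha-\alpha_1)+\alpha_1$. This is the surrogate label of Busa-Fekete et al. (2023), with $\alpha_1$ in place of $p$.

Second, subtracting the control bag plays the role of the centering in Applebaum et al. It saves a factor $k$ in the variance.

Third, the variance bound has order $k^{d-1}$. Independence of the bag size is thus special to $d=1$, and Section 3.2 shows that no other method avoids this growth.

### 3.1 The Median of Means Tournament

We use the Euclidean version of the median of means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Given $N\ge r=\lceil8\log(1/\delta')\rceil$ i.i.d. copies of a vector $V$, form the means of $r$ disjoint groups of size $\lfloor N/r\rfloor$. Around each group mean, take the smallest closed ball containing more than half of the group means. Let $\mathrm{MoM}_{\delta'}$ be the center of the smallest of these balls. For $\delta'\le1/2$, with probability at least $1-\delta'$,
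$$
\|\mathrm{MoM}_{\delta'}-\mathbb EV\|\le C\sqrt{\mathrm{Var}(V)\log(1/\delta')/N}.\tag{3}
$$
Indeed, by the inequalities of Chebyshev and Hoeffding, with this probability more than half of the group means are within $R=2\sqrt{\mathrm{Var}(V)/\lfloor N/r\rfloor}$ of $\mathbb EV$. The chosen ball then has radius at most $2R$ and contains one of them.

The selection rule below is the tournament of Lugosi and Mendelson (2020), in the form used by Applebaum et al. Write $\phi_j^{h,h'}(x)=f_j(h(x))-f_j(h'(x))$.

> **Algorithm 1.** Input: $m$ bags, $\beta$, $\delta$.
>
> 1. Form two disjoint sets $S_1,S_2$ of $N=\lfloor m/(2d+6)\rfloor$ blocks each.
> 2. Set $\widetilde\mu_0=1$. For $1\le j\le d$, apply $\mathrm{MoM}_{\delta/(2d)}$ to the values of $M_j$ on $S_1$. Project the result onto the unit ball to obtain $\widetilde\mu_j$.
> 3. For all $h,h'\in\mathcal H$, let $Q(h,h')$ be $\mathrm{MoM}_{\delta/(4|\mathcal H|)}$ of the values $\ell_b(\phi^{h,h'};Z,\widetilde\mu)$, $Z\in S_2$.
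> 4. Output any $h$ with $Q(h,h')\le\beta/2$ for all $h'$. If there is none, output any $h\in\mathcal H$.

**Theorem 3.2.** *Let $\|y\|\le1$, and let $\ell$ have the form (1), with $\mathbb E\|f_j(h(x))\|^2<\infty$ for all $j$ and $h\in\mathcal H$. Define*
$$
\sigma_j^2=\max_{h\in\mathcal H}\mathrm{Var}\big(\phi_j^{h,h^\star}(x)\big),\qquad E_j^2=\max_{h\in\mathcal H}\big\|\mathbb E\phi_j^{h,h^\star}(x)\big\|^2 .
$$
*For every $\beta>0$, Algorithm 1 has regret at most $\beta$ with probability at least $1-\delta$, provided*
$$
n\ge C_d\left(\frac{L}{\beta^2}\sum_{j=0}^dK^j\sigma_j^2+\frac{v\log(1/\delta)}{\beta^2}\sum_{j=1}^dK^{j-1}E_j^2+kL\right).
$$
*The constant does not depend on $q$ or $\mathcal Y$.*

**Example 3.3.** For binary labels, the bound has order
$$
\frac{\big(1+kp(1-p)\big)\sigma_1^2L+\sigma_0^2L+p(1-p)E_1^2\log(1/\delta)}{\beta^2}+kL .
$$
Theorem 3.2 of Applebaum et al. has the same four terms, with coefficient $k$ on $\sigma_1^2$ and coefficient 1 on $E_1^2$. Our bound is thus never larger in order. For rare conversions, $p\le1/k$, the bag size disappears from the terms in $1/\beta^2$.

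For totals and affine losses, undoing the rescaling shows that their factor $kc^2$ improves to $c^2+k\,\mathrm{Var}(y)$.

The same algorithm attains fast rates under a Bernstein condition.

**Theorem 3.4.** *In the setting of Theorem 3.2, suppose that there are $b_j,\gamma_j\ge0$ with*
$$
\mathbb E\big\|\phi_j^{h,h^\star}(x)\big\|^2\le b_j\,\mathrm{Reg}(h)+\gamma_j\qquad(h\in\mathcal H,\ 0\le j\le d).\tag{4}
$$
*Then the same guarantee holds provided*
$$
n\ge C_d\left(\sum_{j=0}^dK^j\Big(\frac{b_j}{\beta}+\frac{\gamma_j}{\beta^2}\Big)+k\right)L .
$$

Applebaum et al. prove their binary fast rate (their Theorem 3.5) by deriving (4) from a sandwich condition on the loss. Theorem 3.4 therefore contains that result as well.

**Example 3.5.** Let $\mathcal Y$ be finite, let predictions be probability vectors on $\mathcal Y$, and assume realizability and $\beta\le1$.

For the Brier score $\ell(a,y)=\|a\|^2-2a_y+1$, we have $\mathrm{Reg}(h)=\mathbb E\|h(x)-h^\star(x)\|^2$. With histograms, take $f_0(a)=\|a\|^2$ and $f_1(a)=-2a$. Then (4) holds with $b_0=b_1=4$ and $\gamma_j=0$. So $n=O(kL/\beta)$ suffices, with no dependence on $c$.

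On any finite label set, the $f_j(a)$ can be chosen to depend linearly on $(\ell(a,y)-\ell_0(y))_{y\in\mathcal Y}$. They are then Lipschitz in $a$ for the Brier score. They are also Lipschitz for the log loss if predicted probabilities are at least some $\tau>0$. For the log loss, Pinsker's inequality gives $\mathrm{Reg}(h)\ge\frac12\mathbb E\|h(x)-h^\star(x)\|^2$. In both cases (4) holds with $\gamma_j=0$. Hence $n=O(k^dL/\beta)$ suffices, with a constant depending on $\mathcal Y$ and $\tau$.

### 3.2 Matching Lower Bounds

The exponent $d$ is necessary for each individual loss.

**Theorem 3.6.** *Let $\mathcal Y\subset\mathbb Z^q$ be finite, and let $\ell$ have degree exactly $d\ge1$. There are $c_0,\beta_0>0$, depending only on $\mathcal Y$ and $\ell$, such that the following hold for all integers $k,J\ge1$, all $\beta\le\beta_0$ and all $\delta\le1/8$.*

*(a) There is a class of size $2^J$ on which every $(\beta,\delta)$-learner needs*
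$$
n\ge c_0\,k^dL/\beta^2 .
$$
*The hypotheses take only two values, and these depend only on $\ell$.*

*(b) If $\ell$ is the Brier score or the log loss, there is a class of size $2^J$ on which every $(\beta,\delta)$-learner needs*
$$
n\ge c_0\,k^dL/\beta .
$$
*This holds even for improper learners and realizable distributions. All probabilities predicted by the class are at least $3/(4|\mathcal Y|)$.*

In (a), the quantities $\sigma_j$ and $E_j$ are bounded in terms of $\mathcal Y$ and $\ell$. So (a) matches Theorem 3.2 in $k$, $\beta$, $|\mathcal H|$ and $\delta$ simultaneously, without logarithmic gaps. Part (b) matches Example 3.5 in the same sense. Both parts hold even if the learner knows the marginal distributions of $x$ and $y$.

The proof perturbs the conditional law of $y$ while keeping its moments of order less than $d$ fixed. A loss of degree $d$ detects a suitable perturbation of this kind. However, for a perturbation of size $\varepsilon$, one bag has chi-square divergence only $O(\varepsilon^2k^{1-d})$ from the unperturbed law.

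### 3.3 The Multi-Class Case

For totals and a fixed $c$, the results above give the order $k^{c-1}$ for the usual classification losses. Their constants depend on $c$. The next theorem tracks both parameters.

**Theorem 3.7.** *Let $\mathcal Y=\{0,\dots,c-1\}$ with $c\ge2$, and put $\kappa=k\min\{k,c-1\}$. There is an absolute constant $C$ such that the following hold.*

*(a) For every loss with values in $[0,1]$, every finite $\mathcal H$ and every $\beta\le1$, there is a $(\beta,\delta)$-learner as soon as*
$$
n\ge(C\kappa)^{c-1}L/\beta^2 .
$$

*(b) For the zero-one loss, every $\beta\le C^{-c}$ and every $J\ge1$, there is a class of size $2^J$ on which every $(\beta,\delta)$-learner needs*
$$
n\ge(\kappa/C)^{c-1}L/\beta^2 .
$$
*For the Brier score and the log loss, the same statement holds with $\beta$ in place of $\beta^2$, even for improper learners and realizable distributions.*

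Each additional class thus costs a factor of order $k\min\{k,c\}$. Part (a) uses a second estimator, which expands the loss in exponentials of the label. For affine losses, the factor $kc^2$ of Applebaum et al. is optimal in the worst case (Remark B.5).

## 4 Conclusions and Limitations

With random bags, the exponent of the bag size in the minimax sample complexity equals the degree of the loss in the reported label. This bears on the design of aggregate reports. Extending the label vector by additional statistics can lower the degree, and a histogram lowers it to one.

Several limitations remain.

- The lower bounds are worst-case over classes and distributions. Those of order $1/\beta^2$ concern proper learners.
- For binary labels, our gain depends on the distribution. The worst-case order $kL/\beta^2$ cannot be improved.
- Theorem 3.7 determines the base of the exponential only up to an absolute constant, and its lower bound needs $\beta\le C^{-c}$.
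- We treat finite classes and equal bag sizes, and we report no experiments.

## A Related Work

Zhang et al. (2020) study the consistency of likelihood methods for general aggregate observations. Wei et al. (2023) rewrite the risk for arbitrary losses using importance weights, which involve the unknown class posteriors. Ma et al. (2026) match higher factorial moments of observed histograms. These papers do not give minimax rates in the bag size.

Recovering an individual law from sums by taking a $k$-th root of a transform is a known idea in grouped-data deconvolution (Linton and Whang, 2002; Meister, 2007). Both of our estimators build on it. Inverting a convolution on polynomials is the classical construction of Appell polynomials.

The inequality $\rho_k\le1/k$ in Appendix B.3 is the maximal correlation bound of Dembo, Kagan and Shepp (2001), and we reuse the symmetry argument behind it. Johnson (2019) studies the higher eigenvalues of the same conditional expectation operator, with explicit examples. Lemma B.4 gives the decay we need on an arbitrary finite subset of a lattice.

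The hypercube and two-point testing arguments are standard (Tsybakov, 2009), as is the use of matched moments in lower bounds. Chen et al. (2026) also use second moments of likelihood ratios for their lower bounds. Inequality (11) is a discrete form of the Fisher information inequality of Stam (1959).

## B Proofs for General Label Sets

### B.1 Proof of Lemma 3.1

We first bound some moments of a single bag.

**Lemma B.1.** *Let $W=\sum_{i=1}^k(y_i-p)$. Let $\xi(x)$ be a square integrable vector with mean zero, and write $\xi_i=\xi(x_i)$. Then*
$$
\mathbb E\|W\|^{2j}\le C_d\,kvK^{j-1}\qquad(1\le j\le d),
$$
$$
\mathbb E\Big[\big\|\textstyle\sum_i\xi_i\big\|^2\|W\|^{2j}\Big]\le C_d\,kK^j\,\mathbb E\|\xi\|^2\qquad(0\le j\le d).
$$

*Proof.* Put $w_i=y_i-p$, so that $\|w_i\|\le2$. Expand $\|W\|^{2j}$ into terms $\langle w_{i_1},w_{i_2}\rangle\cdots\langle w_{i_{2j-1}},w_{i_{2j}}\rangle$. A term in which some index occurs exactly once has mean zero.

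Any other term has $s$ distinct indices with $1\le s\le j$. Bounding inner products by norms, its mean is at most $C_dv^s$ in absolute value. There are at most $C_dk^s$ such terms. The total is at most $C_d\sum_{s=1}^j(kv)^s$, which gives the first bound.

For the second bound, we may take $\xi$ scalar and then sum over coordinates. Each term now has an extra factor $\xi_a\xi_{a'}$. Again only terms in which every index occurs at least twice survive.

- If $a=a'$, this index contributes at most $C_d\mathbb E\xi^2$. There are $s\le j$ other indices, each contributing at most $C_dv$. The number of such terms is at most $C_dk^{s+1}$.
- If $a\ne a'$, both must occur among the indices of the $w$'s. Each contributes at most $C_d\mathbb E[|\xi_1|\,\|w_1\|]\le C_d\sqrt{v\,\mathbb E\xi^2}$. There are $s\le j-1$ other indices, each contributing at most $C_dv$. The number of such terms is at most $C_dk^{s+2}$.

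In either case the total is at most $C_dk\,\mathbb E\xi^2\sum_{s=0}^j(kv)^s$. ∎

**Expectations.** Condition on $\alpha_0$. On polynomials of degree at most $d$, define
$$
\mathsf BG(u)=\mathbb E_y\,G(u+y-\alpha_0).
$$
The operator $\mathsf B-I$ lowers the degree and annihilates constants. Hence $(\mathsf B-I)^{d+1}=0$, and $\mathsf B$ is invertible.

The $U_r$ are conditionally independent, and each is a sum of $k$ independent copies of $y-\alpha_0$. Therefore $\mathbb E[\nabla_{U_r}\mid\alpha_0]=\mathsf B^k-I$, and
$$
\mathbb E[\Psi_t\mid\alpha_0]=\sum_{r=0}^d\binom{t/k}{r}(\mathsf B^k-I)^r=\mathsf B^t .
$$
The last step is the formal power series identity $((1+z)^k)^{t/k}=(1+z)^t$, taken modulo $z^{d+1}$ and evaluated at $z=\mathsf B-I$.

Taking $t=1$ gives $\mathbb E[M_j\mid\alpha_0]=(\mathsf BG_j)(\alpha_0)=\mu_j$.

Next, the conditional mean of $A_j$, given $\alpha_0$ and all examples of the main bag, is $(\mathsf B^{1-k}G_j)(\alpha_0+U)$. For each $i$,
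$$
\alpha_0+U=y_i+\sum_{l\ne i}(y_l-\alpha_0).
$$
Averaging over the other $k-1$ examples therefore applies $\mathsf B^{k-1}$ and evaluates at $y_i$. We obtain
$$
\mathbb E[A_j\mid x_i,y_i,\alpha_0]=y_i^{\otimes j}.
$$
It follows that $\mathbb E\langle\bar\phi_j,A_j\rangle=\mathbb E\langle\phi_j(x),y^{\otimes j}\rangle$. The control bag is independent of $A_j$, so $\mathbb E\langle\bar\phi_j',A_j\rangle=\langle\mathbb E\phi_j,\mu_j\rangle$. Substituting into (2) gives the stated mean.

**Variances.** Let $W=k(\alpha-p)$ and $W_r=k(\alpha_r-p)$. Then $U=W-W_0$ and $U_r=W_r-W_0$. We use the expansion
$$
\nabla_{U_1}\cdots\nabla_{U_r}G(u)=\sum_{S\subseteq[r]}(-1)^{r-|S|}\,G\Big(u+\sum_{l\in S}U_l\Big).\tag{5}
$$
Since $\big|\binom{(1-k)/k}{r}\big|\le1$, it gives
$$
\|A_j\|^2\le C_d\Big(1+\|W\|^{2j}+\sum_{r=0}^d\|W_r\|^{2j}\Big).
$$
We also have
$$
\langle\bar\phi_j-\bar\phi_j',A_j\rangle^2\le2\big(\|\bar\phi_j-\mathbb E\phi_j\|^2+\|\bar\phi_j'-\mathbb E\phi_j\|^2\big)\|A_j\|^2 .
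$$
Combine these two bounds and multiply out. The only product of dependent factors is $\|\bar\phi_j-\mathbb E\phi_j\|^2\|W\|^{2j}$, to which the second bound of Lemma B.1 applies. The first bound handles the remaining products. Hence
$$
\mathbb E\langle\bar\phi_j-\bar\phi_j',A_j\rangle^2\le C_dK^j\,\mathrm{Var}(\phi_j)/k .
$$
In addition, $\mathrm{Var}\langle\bar\phi_j',\widetilde\mu_j\rangle\le\mathrm{Var}(\phi_j)/k$. As (2) has $2(d+1)$ terms, the bound on its variance follows.

Finally, let $R=\sum_{r=1}^d\|U_r\|$. For $r\ge1$ we have $\big|\binom{1/k}{r}\big|\le1/k$, and the signs in (5) sum to zero. We may thus subtract $G_j(\alpha_0)$ from each term of (5). Using $\|u^{\otimes j}-u'^{\otimes j}\|\le j\|u-u'\|\max\{\|u\|,\|u'\|\}^{j-1}$, we get
$$
\|M_j-\alpha_0^{\otimes j}\|\le C_d(R+R^j)/k,\qquad\|\alpha_0^{\otimes j}-p^{\otimes j}\|\le j\|W_0\|/k .
$$
Lemma B.1 now yields $\mathrm{Var}(M_j)\le\mathbb E\|M_j-p^{\otimes j}\|^2\le C_dvK^{j-1}/k$. ∎

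### B.2 Proof of Theorems 3.2 and 3.4

Both theorems assume $m\ge C_dL$. Thus $N$ is large enough for every use of (3), and $Nk\ge n/C_d$.

Projection onto the unit ball cannot increase the distance to $\mu_j$. By (3) and Lemma 3.1, with probability at least $1-\delta/2$,
$$
\|\widetilde\mu_j-\mu_j\|^2\le C_d\,vK^{j-1}\log(1/\delta)/n\qquad(1\le j\le d).
$$
Condition on $S_1$, and apply (3) to the at most $2|\mathcal H|$ ordered pairs that contain $h^\star$. Lemma 3.1 bounds both the bias and the variance. With overall probability at least $1-\delta$, every $h$ satisfies
$$
|Q(h,h^\star)-\mathrm{Reg}(h)|\le\mathrm{err}(h),\qquad|Q(h^\star,h)+\mathrm{Reg}(h)|\le\mathrm{err}(h),
$$
where
$$
\mathrm{err}(h)^2=\frac{C_d}{n}\Big(L\sum_{j=0}^dK^j\,\mathrm{Var}(\phi_j^{h,h^\star})+v\log\tfrac1\delta\sum_{j=1}^dK^{j-1}\|\mathbb E\phi_j^{h,h^\star}\|^2\Big).
$$

Let $t_h=\max\{\beta,\mathrm{Reg}(h)\}$, and suppose that $\mathrm{err}(h)\le t_h/4$ for all $h$. If $\mathrm{Reg}(h)>\beta$, then $Q(h,h^\star)>3\beta/4$, so $h$ fails the test in step 4. Also $Q(h^\star,h)\le t_h/4-\mathrm{Reg}(h)\le\beta/4$ for every $h$, so $h^\star$ passes it. The output therefore has regret at most $\beta$.

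Under the hypothesis of Theorem 3.2, $\mathrm{err}(h)\le\beta/4$ holds directly. For Theorem 3.4, use $\mathrm{Var}(\phi)+\|\mathbb E\phi\|^2=\mathbb E\|\phi\|^2$ and $v\le K$ to get
$$
\mathrm{err}(h)^2\le\frac{C_dL}{n}\sum_jK^j\big(b_j\mathrm{Reg}(h)+\gamma_j\big)\le t_h^2\,\frac{C_dL}{n}\sum_jK^j\Big(\frac{b_j}{\beta}+\frac{\gamma_j}{\beta^2}\Big)\le\frac{t_h^2}{16}.\qquad∎
$$

### B.3 Proof of Theorem 3.6

Fix a distribution $P$ on $\mathcal Y$ and a function $g:\mathcal Y\to[-1,1]$ with $\mathbb E_Pg=0$. For i.i.d. labels from $P$, let $T_k=y_1+\dots+y_k$ and
$$
\rho_k=\mathbb E\big[\mathbb E[g(y_1)\mid T_k]^2\big].
$$

Let $x$ be uniform on $\mathcal X=[J]\times\{\pm1\}$. For $\omega\in\{\pm1\}^J$, put $s_\omega(i,\tau)=\tau\omega_i$. Given $0<\varepsilon\le1/4$, define $\mathcal D_\omega$ by the conditional probabilities
$$
\eta_\omega(y\mid x)=P(y)\big(1+\varepsilon s_\omega(x)g(y)\big).
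$$
Let $\mathbb P_\omega$ be the law of one observed bag. Let $\mathbb P_0$ be the same law with $\varepsilon=0$.

**Lemma B.2.** *The divergence $\chi^2=\chi^2(\mathbb P_\omega\|\mathbb P_0)$ does not depend on $\omega$. It is at most $1/15$, and*
$$
\chi^2\le2\varepsilon^2\big(k\rho_{\lceil k/2\rceil}+\varepsilon^k\big).
$$

*Proof.* All expectations are taken with $\varepsilon=0$. Let $F_r=\mathbb E[g(y_1)\cdots g(y_r)\mid T_k]$. The likelihood ratio of the observed bag is
$$
\mathbb E\Big[\prod_i\big(1+\varepsilon s_\omega(x_i)g(y_i)\big)\,\Big|\,x_1,\dots,x_k,T_k\Big]=\sum_{S\subseteq[k]}\varepsilon^{|S|}F_{|S|}\prod_{i\in S}s_\omega(x_i).
$$
The products of signs are orthonormal and independent of $T_k$. Hence
$$
\chi^2=\sum_{r=1}^k\binom kr\varepsilon^{2r}\,\mathbb EF_r^2 .\tag{6}
$$
By symmetry, $\binom krF_r$ is the conditional mean of $\sum_{|S|=r}\prod_{i\in S}g(y_i)$. The summands are orthogonal and bounded by 1. Jensen's inequality gives
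$$
\mathbb EF_r^2\le\binom kr^{-1}.\tag{7}
$$
In particular, $\chi^2\le\sum_{r\ge1}\varepsilon^{2r}\le1/15$.

Now split the bag into parts of sizes $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$. For $r\le k_2+1$, place one of the $r$ factors in the first part and the others in the second. Conditioning on both partial totals can only increase the second moment of the conditional mean. By independence of the parts, and (7) applied to the second,
$$
\mathbb EF_r^2\le\rho_{k_1}\binom{k_2}{r-1}^{-1}.
$$
The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give
$$
\binom kr\le k\binom{2k_2}{r-1}\le k(2e)^{r-1}\binom{k_2}{r-1}.
$$
So the terms $r\le k_2+1$ contribute at most $k\rho_{k_1}\varepsilon^2/(1-2e\varepsilon^2)\le2k\rho_{k_1}\varepsilon^2$ to (6). By (7), the other terms contribute at most $2\varepsilon^{2k_2+4}\le2\varepsilon^{k+2}$. ∎

**Proposition B.3.** *Consider either of the following situations.*

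*(a) The learner is proper. Two predictions $a_+,a_-$ satisfy $\Delta:=\mathbb E_P[g(y)(\ell(a_-,y)-\ell(a_+,y))]>0$. We set $\varepsilon=4\beta/\Delta$ and $h_\omega(x)=a_{s_\omega(x)}$.*

*(b) The learner is arbitrary, and the loss is the Brier score or the log loss. We have $\Sigma:=\sum_yP(y)^2g(y)^2>0$. We set $\varepsilon^2=8\beta/\Sigma$ and $h_\omega(x)=\eta_\omega(\cdot\mid x)$.*

*If $\varepsilon\le1/4$, then a $(\beta,\delta)$-learner for $\mathcal H=\{h_\omega\}$ on all the distributions $\mathcal D_\omega$ needs*
$$
n\ge\frac{L}{128\,\varepsilon^2\big(\rho_{\lceil k/2\rceil}+\varepsilon^k/k\big)} .\tag{8}
$$

*Proof.* We first show that regret at most $\beta$ yields an estimate $\widehat\omega$ with Hamming distance $d_H(\widehat\omega,\omega)\le J/4$.

In (a), let $\lambda=\ell(a_-,\cdot)-\ell(a_+,\cdot)$. A coordinate with $\omega_i'\ne\omega_i$ affects two points, each of mass $1/(2J)$. On these points, the excess losses of $h_{\omega'}$ over $h_\omega$ are $\mathbb E_P[(1+\varepsilon g)\lambda]$ and $-\mathbb E_P[(1-\varepsilon g)\lambda]$. They sum to $2\varepsilon\Delta$. So $h_\omega$ is best in class, and $\mathrm{Reg}(h_{\omega'})=4\beta\,d_H(\omega',\omega)/J$.

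In (b), $h_\omega$ is Bayes optimal. As in Example 3.5, regret at most $\beta$ implies $\mathbb E\|\widehat h-h_\omega\|^2\le2\beta$. Let $h_{\widehat\omega}$ be a member of $\mathcal H$ closest to $\widehat h$ in this norm. Then
$$
\frac{32\beta\,d_H(\widehat\omega,\omega)}{J}=\mathbb E\|h_{\widehat\omega}-h_\omega\|^2\le8\beta .
$$

In both cases, the event $\mathcal E_\omega=\{d_H(\widehat\omega,\omega)\le J/4\}$ has probability at least $1-\delta$ under $\mathbb P_\omega^m$. Internal randomness of the learner may be adjoined to the sample, as it changes no likelihood ratio.

By Cauchy–Schwarz, $(1-\delta)^2\le(1+\chi^2)^m\,\mathbb P_0^m(\mathcal E_\omega)$. By Hoeffding's inequality, the average of $\mathbb P_0^m(\mathcal E_\omega)$ over $\omega$ is at most $e^{-J/8}$. Therefore
$$
m\chi^2\ge J/8-2\log(8/7).
$$

Next, $\int(\sqrt{d\mathbb P_\omega}-\sqrt{d\mathbb P_0})^2\le\chi^2$. By the triangle inequality, the affinity $\int\sqrt{d\mathbb P_\omega\,d\mathbb P_{-\omega}}$ is at least $1-2\chi^2\ge e^{-4\chi^2}$. The events $\mathcal E_\omega$ and $\mathcal E_{-\omega}$ are disjoint. Applying Cauchy–Schwarz on $\mathcal E_\omega$ and on its complement shows that the affinity of the $m$-fold products is at most $2\sqrt\delta$. Hence
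$$
m\chi^2\ge\tfrac18\log\tfrac1{4\delta}\ge\tfrac1{24}\log\tfrac1\delta .
$$

Since $\delta\le1/8$, the last bound gives $2\log(8/7)\le4m\chi^2$. Thus $J\le40m\chi^2$, and $L=J\log2+\log(1/\delta)\le64m\chi^2$. Lemma B.2 and $n=mk$ now give (8). ∎

It remains to show that vanishing moments make $\rho_k$ small.

**Lemma B.4.** *Let $P$ be uniform on a finite set $\mathcal Y\subset\mathbb Z^q$. Suppose that $\mathbb E_P[gG]=0$ for every polynomial $G$ of degree less than $d$. Then $\rho_k=O(k^{-d})$, with a constant depending only on $\mathcal Y$ and $d$.*

*Proof.* Implicit constants in this proof depend on $\mathcal Y$ and $d$. Since $\rho_k\le1$, we may assume that $k$ is large. Put $c=|\mathcal Y|$. We lift the problem to histograms, whose probabilities are explicit.

*Step 1: an affine lift.* Define $\pi:\mathbb Z^{\mathcal Y}\to\mathbb Z^q$ by $\pi(N)=\sum_yN_y\,y$. Let $\Lambda\subset\mathbb Z^{\mathcal Y}$ consist of the vectors whose coordinates sum to zero.

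The subgroup $\pi(\Lambda)$ of $\mathbb Z^q$ has a $\mathbb Z$-basis that is linearly independent over $\mathbb R$. Map each basis vector to a preimage in $\Lambda$, and extend to a linear map $\iota:\mathbb R^q\to\mathbb R^{\mathcal Y}$. Fix $y_0\in\mathcal Y$, and set
$$
\zeta(y)=e_{y_0}+\iota(y-y_0).
$$
Here $y-y_0=\pi(e_y-e_{y_0})\in\pi(\Lambda)$. So $\zeta(y)$ is an integer vector with coordinate sum 1, and $\pi(\zeta(y))=y$. Its entries may be negative. Since $\zeta$ is affine,
$$
\mathbb E_P[g(y)G(\zeta(y))]=0\quad\text{for every polynomial }G\text{ on }\mathbb R^{\mathcal Y}\text{ of degree less than }d.\tag{9}
$$

Let $\mathsf m_k$ be the probability mass function of the histogram of $k$ labels, extended by zero to $\mathbb Z^{\mathcal Y}$. Define
$$
\nu(N)=\mathbb E_P\big[g(y)\,\mathsf m_{k-1}(N-\zeta(y))\big],\qquad F(t)=\mathbb E[g(y_1)\mid T_k=t],
$$
with $F=0$ off the support of $T_k$. Then $|F|\le1$. If $N'$ is the histogram of $y_2,\dots,y_k$, then $T_k=\pi(\zeta(y_1)+N')$. Consequently
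$$
\rho_k=\mathbb E[g(y_1)F(T_k)]=\sum_N\nu(N)F(\pi(N)),
$$
where $N$ ranges over the integer vectors with coordinate sum $k$.

*Step 2: atypical histograms.* Call $N$ typical if $\max_y|N_y-k/c|\le k/(2c)$. The sum of $|\nu(N)|$ over atypical $N$ is at most the probability that $\zeta(y_1)+N'$ is atypical. As $\zeta$ is bounded on $\mathcal Y$, Hoeffding's inequality makes this exponentially small in $k$. In particular, it is $O(k^{-d})$.

*Step 3: typical histograms.* Let $N$ be typical, and let $R=\max_y\|\zeta(y)\|_\infty$. For real vectors $u$ with $\|u\|_\infty\le R$, set
$$
\varphi(u)=\sum_y\big(\log\Gamma(N_y+1)-\log\Gamma(N_y-u_y+1)-u_y\log(k/c)\big).
$$
All arguments of $\Gamma$ are of order $k$. If $u$ is an integer vector with coordinate sum 1, the multinomial formula gives
$$
\frac{\mathsf m_{k-1}(N-u)}{\mathsf m_k(N)}=\frac ck\prod_y\frac{N_y!}{(N_y-u_y)!}=e^{\varphi(u)} .
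$$

Put $\lambda_N=k^{-1/2}+\max_y|N_y-k/c|/k$, so that $\lambda_N\le2$. For $z\ge1$, we have $(\log\Gamma)'(z)=\log z+O(1/z)$, and $(\log\Gamma)^{(j)}(z)=O(z^{1-j})$ when $j\ge2$. Thus the first partial derivatives of $\varphi$ are $O(\lambda_N)$. Those of order $2\le j\le d$ are $O(k^{1-j})=O(\lambda_N^j)$. Also $\varphi(0)=0$, so $\varphi=O(1)$.

By the chain rule, all partial derivatives of $e^\varphi$ of order $d$ are $O(\lambda_N^d)$. So on the cube $\|u\|_\infty\le R$, the function $e^\varphi$ is within $O(\lambda_N^d)$ of its Taylor polynomial of degree $d-1$ at 0. By (9), this polynomial contributes nothing to $\nu(N)$. Therefore
$$
|\nu(N)|=O(\lambda_N^d)\,\mathsf m_k(N).
$$

*Step 4: conclusion.* Hoeffding's inequality gives $\sum_N\mathsf m_k(N)\lambda_N^{2d}=O(k^{-d})$. Also $\sum_N\mathsf m_k(N)F(\pi(N))^2=\rho_k$. Steps 1–3 and Cauchy–Schwarz yield
$$
\rho_k\le O(k^{-d/2})\sqrt{\rho_k}+O(k^{-d}),
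$$
and so $\rho_k=O(k^{-d})$. ∎

*Proof of Theorem 3.6.* Let $\Pi$ be the space of restrictions to $\mathcal Y$ of polynomials of degree less than $d$. Some difference $\lambda=\ell(a_-,\cdot)-\ell(a_+,\cdot)$ lies outside $\Pi$. Otherwise (1) would hold with degree $d-1$ and $\ell_0=\ell(a,\cdot)$, for any fixed $a$.

Let $P$ be uniform. Let $g$ be the component of $\lambda$ orthogonal to $\Pi$ in $L^2(P)$, multiplied by a positive number so that $\max|g|=1$. Then $\mathbb E_Pg=0$, and both $\Delta=\mathbb E_P[g\lambda]$ and $\Sigma$ are positive.

Choose $\beta_0$ so that $\varepsilon\le1/4$ in Proposition B.3. By Lemma B.4 and $\varepsilon^k\le4^{-k}$,
$$
\rho_{\lceil k/2\rceil}+\varepsilon^k/k=O(k^{-d}).
$$
Both parts now follow from (8). In (b), the predicted probabilities satisfy $\eta_\omega(y\mid x)\ge\frac34P(y)$. ∎

**Remark B.5.** Consider totals with an affine loss $f_0(a)+yf_1(a)$, without rescaling the labels. Take $P$ uniform on $\{0,c-1\}$, with $g(0)=-1$ and $g(c-1)=1$. If $\sigma=f_1(a_-)-f_1(a_+)>0$, then $\Delta=(c-1)\sigma/2$. By (7), $\rho_{\lceil k/2\rceil}\le2/k$. For $\beta\le\Delta/16$, inequality (8) therefore gives $n=\Omega(kc^2\sigma^2L/\beta^2)$, with an absolute constant.

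## C The Multi-Class Case

In this appendix, $D=c-1$ and $\kappa=k\min\{k,D\}$.

### C.1 Proof of Theorem 3.7(a)

Put $\tilde y=y/D\in[0,1]$ and $s=\kappa^{-1/2}$. Note that $s\le k^{-1/2}\le1$.

**Expanding the loss.** The nodes $z_y=e^{sy/D}$, for $y=0,\dots,D$, lie in $[1,e]$ and satisfy $|z_y-z_{y'}|\ge s|y-y'|/D$. So the absolute values of the coefficients of the Lagrange basis polynomial for $z_y$ sum to at most
$$
\frac{(1+e)^D(D/s)^D}{y!\,(D-y)!}.
$$
Summing over $y$ and using $D!\ge(D/e)^D$, we obtain a representation
$$
\ell(a,y)=(21/s)^D\sum_{j=0}^D\psi_j(a)\,e^{js\tilde y},\qquad|\psi_j(a)|\le1 .
$$
It is therefore enough to estimate $\mathbb E[f(x)e^{\theta\tilde y}]$ for $|f|\le1$ and $0\le\theta\le Ds$.

**An identity for one term.** Let $\Lambda(\theta)=\log\mathbb Ee^{\theta\tilde y}$. Let $\mathbb E_\theta$ denote expectation under the law with density $e^{\theta\tilde y-\Lambda(\theta)}$ relative to $\mathcal D$. For a main bag and an independent control bag, define the observable quantities
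$$
w=\exp\Big(\theta\sum_{i=1}^k\tilde y_i\Big),\qquad V=(\bar f-\bar f')\,w .
$$
By independence, $\mathbb Ew=e^{k\Lambda(\theta)}$ and $\mathbb EV=\mathbb Ew\cdot(\mathbb E_\theta f-\mathbb Ef)$. Hence
$$
\mathbb E[f(x)e^{\theta\tilde y}]=(\mathbb Ew)^{1/k}\Big(\mathbb Ef+\frac{\mathbb EV}{\mathbb Ew}\Big).\tag{10}
$$

**Second moments.** Since $0\le\Lambda'\le1$ and $0\le\Lambda''\le1$, we have $\Lambda(2\theta)-2\Lambda(\theta)\le\min\{\theta,\theta^2\}$. If $k\ge D$, then $k\theta^2\le D$. If $k<D$, then $k\theta\le D$. In both cases,
$$
\mathbb Ew^2\le e^D(\mathbb Ew)^2 .
$$

The derivative of $t\mapsto\mathbb E_tf$ is the covariance of $f$ and $\tilde y$ under the tilted law. So $|\mathbb E_tf-\mathbb Ef|\le t$ for $t\ge0$. In particular, $|\mathbb EV|/\mathbb Ew\le\theta\le D/\sqrt k$.

Weighting by $w^2$ makes the main bag i.i.d. under the tilt $2\theta$ and leaves the control bag unchanged. Therefore
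$$
\mathbb EV^2\le\mathbb Ew^2\Big(\frac2k+4\theta^2\Big)\le\frac{6D^2e^D(\mathbb Ew)^2}{k}.
$$

**Estimation.** Form $\lfloor m/2\rfloor$ pairs of bags, and apply (3) to $w$, $V$ and $\bar f'$. Let $\eta=C\sqrt{e^D\log(1/\delta')/m}$ with $C$ large, and suppose that $\eta\le1/2$. With probability at least $1-3\delta'$, the three estimates satisfy
$$
\Big|\frac{\widehat w}{\mathbb Ew}-1\Big|\le\eta,\qquad|\widehat V-\mathbb EV|\le\frac{D\eta\,\mathbb Ew}{\sqrt k},\qquad|\widehat f-\mathbb Ef|\le\frac{\eta}{\sqrt k}.
$$
Then $\widehat w^{1/k}$ has relative error at most $2\eta/k$. Also $\widehat f+\widehat V/\widehat w$ differs from the bracket in (10) by at most $5D\eta/\sqrt k$. That bracket equals $\mathbb E_\theta f\in[-1,1]$, and $(\mathbb Ew)^{1/k}\le e^D$. So substituting the estimates into (10) gives an error of at most $12De^D\eta/\sqrt k$.

Do this for $f=\psi_j\circ h$ and $\theta=js$, for all $j$ and $h$, with $\delta'=\delta/(3c|\mathcal H|)$. With probability at least $1-\delta$, every $\mathcal L(h)$ is estimated to within
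$$
c\,(21/s)^D\cdot\frac{12De^D\eta}{\sqrt k}\le C^D\kappa^{D/2}\sqrt{L/n}.
$$
If the constant in the theorem is large enough, this is at most $\beta/2$. The hypothesis on $n$ also ensures $\eta\le1/2$, because $\kappa\ge k$ and $\beta\le1$. A minimizer of the estimated risk then has regret at most $\beta$. ∎

### C.2 Proof of Theorem 3.7(b)

We construct $P$ and $g$ with $\rho_{\lceil k/2\rceil}\le(C/\kappa)^D$, and then apply Proposition B.3.

**Two convolution inequalities.** Let $Q$ be a finitely supported distribution on $\mathbb Z$, and let $\nu$ be a signed measure on its support. Write $I(\nu,Q)=\sum_i\nu(i)^2/Q(i)$, so that $I(Q,Q)=1$. By Cauchy–Schwarz, $I$ is submultiplicative:
$$
I(\nu*\nu',Q*Q')\le I(\nu,Q)\,I(\nu',Q').
$$
If $\nu$ has total mass zero, then also
$$
I(\nu*Q^{*(j-1)},Q^{*j})\le I(\nu,Q)/j.\tag{11}
$$
To see this, draw $Y_1,\dots,Y_j$ independently from $Q$. The ratio $(\nu*Q^{*(j-1)})/Q^{*j}$, evaluated at $\sum_iY_i$, is the conditional mean of $\frac1j\sum_i(\nu/Q)(Y_i)$ given this sum. That average has second moment $I(\nu,Q)/j$.

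**The construction.** Let $t=\lceil k/2\rceil-1$ and $B=\max\{1,\min\{D,\lfloor t/2\rfloor\}\}$. Let $\mathsf b$ and $\partial$ be the measures on $\{0,1\}$ with masses $(\frac12,\frac12)$ and $(\frac12,-\frac12)$. Define the distributions
$$
u(i)=\frac{2}{B+1}\sin^2\frac{\pi(i+1)}{B+1}\quad(0\le i<B),\qquad\mathsf w=\mathsf b*u .
$$
The support of $\mathsf w$ is $\{0,\dots,B\}$. There, $\mathsf w\ge4/(B+1)^3\ge3^{-B}$. Since the sine is 1-Lipschitz,
$$
I(\partial*u,\mathsf w)=\sum_{i=0}^B\frac{(u(i)-u(i-1))^2}{2(u(i)+u(i-1))}\le\sum_{i=0}^B\Big(\sqrt{u(i)}-\sqrt{u(i-1)}\Big)^2\le\frac{20}{B^2}.\tag{12}
$$

With $r=\lfloor D/B\rfloor$, set
$$
P=\mathsf w^{*r}*\mathsf b^{*(D-rB)},\qquad\nu=\partial^{*D},\qquad g=3^{-D}\nu/P .
$$
The support of $P$ is $\{0,\dots,D\}$, and $P\ge3^{-D}$ there. Also $\nu(y)=2^{-D}(-1)^y\binom Dy$. Hence $|g|\le1$ and $\mathbb E_Pg=0$.

**Bounding $\rho$.** If $k\le4$, then $\kappa\le16$, and $\rho_{t+1}\le1\le(16/\kappa)^D$. Now assume $k\ge5$, so that $t\ge2$ and $B\le t/2$. Since $P\ge3^{-D}\mathsf b^{*D}$,
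$$
\rho_{t+1}=9^{-D}I(\nu*P^{*t},\,P*P^{*t})\le I(\partial^{*D}*P^{*t},\ \mathsf b^{*D}*P^{*t}).
$$

We have $r\ge D/(2B)$, and so $rt/D\ge t/(2B)\ge1$. Thus $j=\lfloor rt/D\rfloor$ satisfies $j\ge1$ and $j\ge t/(4B)$. The measure $P^{*t}$ is the convolution of $D$ copies of $\mathsf w^{*j}$ with a further distribution. By submultiplicativity,
$$
\rho_{t+1}\le I(\partial*\mathsf w^{*j},\ \mathsf b*\mathsf w^{*j})^D .
$$

Next, $\partial*\mathsf w^{*j}=\mathsf b*(\partial*u)*\mathsf w^{*(j-1)}$. Remove the common factor $\mathsf b$ by submultiplicativity, and apply (11) and (12):
$$
I(\partial*\mathsf w^{*j},\ \mathsf b*\mathsf w^{*j})\le\frac{I(\partial*u,\mathsf w)}{j}\le\frac{20}{jB^2}\le\frac{80}{tB}.
$$
Finally, $t\ge k/4$ and $B\ge\min\{D,k/12\}$, so $tB\ge\kappa/48$. This proves $\rho_{\lceil k/2\rceil}\le(C/\kappa)^D$ for every $k$.

**Conclusion.** For the zero-one loss, take $a_+=0$ and $a_-=1$. Then
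$$
\Delta=3^{-D}\big(\nu(0)-\nu(1)\big)=6^{-D}(1+D)\ge6^{-D}.
$$
For the Brier score and the log loss, $\Sigma\ge9^{-D}\nu(0)^2=36^{-D}$. In the two cases of Proposition B.3 we therefore have, respectively,
$$
\varepsilon^2\le16\cdot36^D\beta^2\qquad\text{and}\qquad\varepsilon^2\le8\cdot36^D\beta .
$$
If $\beta\le C^{-c}$ with $C$ large enough, both give $\varepsilon\le e^{-2D}\le1/4$. It follows that $\varepsilon^k\le e^{-2kD}\le k^{-2D}\le\kappa^{-D}$.

Substituting into (8) yields $n\ge(\kappa/C)^DL/\beta^2$ in the first case and $n\ge(\kappa/C)^DL/\beta$ in the second. ∎
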